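# A Bayesian operator on all subsets of an infinite set; application to the possible-world semantics of Deterministic Bayesian Logic

Claude

*Autonomous unpublished manuscript*

$P(x)>0\ \Rightarrow\ \bigl(x,P(\cdot\mid x)\bigr)\cong(\mathbb N,P)$ — *Every part that counts is a copy of the whole.*

**Abstract.** Stalnaker's thesis equates the probability of a conditional with the conditional probability. Its known models obtain it on a designated algebra of events. It is proved here, in ZFC, that the thesis can hold when every set of worlds is an event. The worlds are the natural numbers, the probability is a finitely additive extension of natural density, and the conditional is given by a selection function (not required to come from an ordering of worlds). The main step is to construct such an extension of density which is carried by a bijection onto its conditioning on any set of positive probability. On the real line, a single selection function serves a finitely additive extension of every atomless Borel probability. Countable additivity is impossible for selection functions on any power set, as soon as three disjoint sets have positive probability. Finally, one model on the natural numbers realizes every finite part of every Bayesian algebra equipped with a real-valued Bayesian probability.

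## 1 Introduction

In Stalnaker's semantics [16], a proposition is a set of worlds, and "if $x$ then $y$" is true at a world when $y$ is true at the $x$-world selected from there. Stalnaker's thesis [17] asks that this proposition have probability $P(y\mid x)$. Lewis [15] showed that, trivial cases aside, no conditional achieves this for a class of probabilities closed under conditioning.

Dambreville [4] responded by enlarging the algebra. He embeds any Boolean algebra in one which is closed under a conditional, and to which all finitely additive probabilities extend in accordance with the thesis. His construction adds new events whenever a new antecedent is treated. A power set leaves no room for new events, and adding worlds only creates more sets to be treated. This raises the question: *can the thesis hold when every set of worlds is an event?*

Throughout, a *probability* is real-valued and finitely additive, and $\sim x$ is the complement of $x$. A *selection function* $f$ on a set $\Omega$ assigns to each nonempty $x\subset\Omega$ a map $f_x:\Omega\to x$ which is the identity on $x$. It defines the operator
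$$[x]y=f_x^{-1}(y),\qquad [\emptyset]y=y .$$
A probability $P$ on $2^\Omega$ is *Bayesian* for $f$ if
$$P(x\cap y)=P([x]y)\,P(x)\qquad\text{for all }x,y\subset\Omega. \tag{1}$$
Since $x$ and $y$ are arbitrary, (1) covers conditionals nested in any way.

A *Bayesian algebra* [4] is a Boolean algebra with an operator satisfying four axioms:

- **Bool:** $y\mapsto[x]y$ is a Boolean endomorphism;
- **Def:** $\emptyset\ne x\subset y$ implies $[x]y=\Omega$;
- **Inf:** $x\cap[x]y=x\cap y$;
- **Ind:** $[x][x]y=[\sim x][x]y=[x]y$.

(The word "automorphism" in [4] must be read as "endomorphism", since $[x]x=[x]\Omega$ for $x\neq\emptyset$.) Every selection function satisfies the first three axioms. For $x\ne\emptyset,\Omega$, **Ind** holds at both $x$ and $\sim x$ exactly when $f_x:{\sim x}\to x$ and $f_{\sim x}:x\to{\sim x}$ are mutually inverse. This requires $|x|=|{\sim x}|$. Call $f$ *reversible* if these maps are mutually inverse whenever $|x|=|{\sim x}|$.

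**Theorem 1 (Bayesian operator on a power set).**

**(a)** *There are a probability $P$ on $2^{\mathbb N}$ extending natural density, and a reversible selection function on $\mathbb N$ for which $P$ is Bayesian. They can be chosen so that $Q(y\mid x)=P([x]y)$, for $x\ne\emptyset$, is a full conditional probability, with $Q(y\mid x)=|x\cap y|/|x|$ when $x$ is finite.*

**(b)** *Let $\Omega$ be an infinite set, and let $\mathcal B$ be a field of subsets of $\Omega$ with $|\mathcal B|\le|\Omega|$. Call a set small if its cardinality is less than $|\Omega|$. There is one reversible selection function on $\Omega$ such that every probability on $\mathcal B$ vanishing on the small members of $\mathcal B$ extends to a Bayesian probability on $2^\Omega$ vanishing on all small sets.*

A *full conditional probability* [6] is a family of probabilities $Q(\cdot\mid x)$, for $x\neq\emptyset$, such that $Q(x\mid x)=1$ and $Q(z\mid x)=Q(z\mid y)Q(y\mid x)$ whenever $z\subset y\subset x$ and $y\ne\emptyset$. Thus (a) also covers antecedents of probability zero.

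Part (b) applies to the Borel sets of $\mathbb R$, whose small members are countable. It then extends all atomless Borel probabilities at once, without adding a single world. Lewis' theorem is respected, because the Bayesian probabilities for $f$ are not closed under conditioning.

The core of the proof is a statement which does not mention conditionals.

**Theorem 2 (a homogeneous density).** *There is a probability $P$ on $2^{\mathbb N}$ extending natural density such that, whenever $P(x)>0$, some bijection $u:\mathbb N\to x$ satisfies $P(u(y))=P(x)P(y)$ for all $y\subset\mathbb N$.*

The closest positive results are those of van Fraassen [7], Dambreville [4] and Bacon [2]. Each obtains the thesis, with nesting, on a designated algebra of events. No nontrivial model on a full power set appears to have been known. The distinction matters in current work. Van Fraassen [8] argues for incomplete algebras of propositions against the possible-world approach, while Kocurek, Walsh and Weiss [12] stress that Stalnaker's selection functions act on arbitrary sets.

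On the negative side, Hájek [9] excluded nontrivial probabilities with finite range. Hall [10] excluded atoms in nontrivial models where the conditional obeys modus ponens. Stalnaker [18] showed that the unrestricted thesis is incompatible with selection by an ordering of worlds, which is why no ordering is required here. Identities like that of Theorem 2, for the increasing enumerations of restricted classes of sets, were studied by van Douwen [5] and by Kerkvliet and Meester [11].

Two known ideas enter the construction. The gradual use of an independent family, which avoids the continuum hypothesis, comes from Kunen's work on ultrafilters [14]. The passage from ergodicity and a full ratio set to approximate homogeneity belongs to the theory of type $\mathrm{III}_1$ [13, 3], where ultrapowers are known to make homogeneity exact [1]. The new point is to obtain these ergodic properties for all subsets of a countable set. Everything needed from these ideas is proved below.

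**Two obstructions.** The following properties show that countable additivity must be given up, and that fine discrete spaces do not even approximate a solution.

**Property 1.** *Let $P$ be Bayesian for a selection function on any set $\Omega$. If three disjoint sets have positive probability, then $\Omega$ is a countable union of null sets. In particular, $P$ is not countably additive.*

*Proof.* Since $[x]y$ is the disjoint union of $x\cap y$ and $f_x^{-1}(y)\setminus x$, equation (1) is automatic when $P(x)\in\{0,1\}$. When $0<P(x)<1$, it is equivalent to
$$P\bigl(f_x^{-1}(y)\setminus x\bigr)=P(\sim x)\,P(y\mid x). \tag{2}$$
Take a partition $a_1,a_2,a_3$ with probabilities $p_i>0$, and let $T=f_{\sim a_i}$ on $a_i$. By (2),
$$P(a_i\cap T^{-1}y)=\frac{p_i}{1-p_i}\,P(y\setminus a_i).$$
By iteration, the set of $w$ with $T^kw\in a_{i_k}$ for $k=0,\dots,n$ has probability at most $\rho^n$, where $\rho=\max_{i\ne j}p_j/(1-p_i)<1$. The points with a given infinite itinerary therefore form a null set. Hence the eventually periodic points form a countable union of null sets.

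The same identity shows that $m(y)=\sum_i(1-p_i)P(y\cap a_i)$ satisfies
$$m(T^{-1}y)=\sum_ip_iP(y\setminus a_i)=m(y).$$
Vitali's argument now applies to the points which are not eventually periodic. Call $w,w'$ equivalent if $T^iw=T^jw'$ for some $i,j$, and choose a point $o$ in each class. Put $c(w)=j-i$ when $T^iw=T^jo$. This is well defined, and $T^{-1}\{c=k+1\}=\{c=k\}$. The disjoint sets $\{c=k\}$, for $k\in\mathbb Z$, thus have equal $m$-measure. They are null for $m$, hence for $P$. ∎

**Property 2.** *Let $P$ be countably additive on a finite or countable set, with all point masses at most $1/12$. For every selection function, there are $x,y$ with $P(x)\ge2/3$ and $P([x]y)-P(y\mid x)\ge1/6$.*

*Proof.* Form $\sim x$ by taking points in decreasing order of mass until its probability $a$ lies in $[1/4,1/3]$. Let $y=f_x(\sim x)$. No point of $x$ is heavier than a point of $\sim x$, so $P(y)\le a$. Since $[x]y=y\cup{\sim x}$,
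$$P([x]y)-P(y\mid x)=a-\frac{a}{1-a}P(y)\ge\frac{a(1-2a)}{1-a}\ge\frac16. \qquad ∎$$

Section 2 proves Theorems 1 and 2. Section 3 applies them to Deterministic Bayesian Logic. Section 4 concludes.

## 2 Proof of the main theorem

Section 2.1 reduces homogeneity to an approximate form. Section 2.2 constructs a probability with this approximate property. Section 2.3 adapts it to natural density, and Section 2.4 builds the selection functions.

**Conventions.**

- $\mathbb N=\{1,2,\dots\}$ and $\mathfrak c=2^{\aleph_0}$. A nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ is fixed.
- The probabilities on a power set carry the topology of pointwise convergence, which is compact.
- $\nu$ is *dominated* by $\mu$ if $\nu\le c\mu$ for some constant $c$.
- Bounded functions are integrated by uniform approximation with simple functions.

### 2.1 Homogeneous probabilities

Let $W$ be countably infinite, and let $\mu$ be a probability on $2^W$ vanishing on finite sets.

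**Definition 3.** An injection $\varphi:D\to W$, with $D\subset W$, *has ratio* $r>0$ if $\mu(\varphi E)=r\mu(E)$ for all $E\subset D$. A *similarity* is a bijection between two subsets of $W$ which has a ratio.

The probability $\mu$ is *homogeneous* if its range is $[0,1]$ and there is a similarity between any two sets of positive probability.

It is *almost homogeneous* if its range is dense in $[0,1]$ and the following holds. For all $A,B$ of positive probability and all $\varepsilon>0$, there are $D\subset A$ and an injection $\varphi:D\to B$ having a ratio, such that $\mu(A\setminus D)<\varepsilon$ and $\mu(B\setminus\varphi D)<\varepsilon$.

**Lemma 4.** *Every infinite subset of $W$ contains an infinite null set.*

*Proof.* It contains uncountably many infinite sets with pairwise finite intersections. Only countably many of them can have positive probability. ∎

**Property 5 (splitting).** *Let $\mu$ be homogeneous.*

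*(a) A set $A$ of positive probability can be partitioned into finitely many infinite sets with any prescribed nonnegative probabilities summing to $\mu(A)$.*

*(b) The product of $\mu$ with the uniform probability on $\{1,\dots,m\}$ is homogeneous.*

*Proof.* A similarity from $W$ to $A$ shows that $A$ has subsets of every probability in $[0,\mu(A)]$. Repeating this gives the parts of positive probability, and Lemma 4 supplies the null parts.

For (b), split $W$ into $m$ parts of probability $1/m$. Similarities from $W$ onto these parts give a bijection $W\times\{1,\dots,m\}\to W$ carrying the product to $\mu$. ∎

**Property 6 (passage to the limit).** *Let $W_1,W_2,\dots$ be disjoint subsets of a countable set $W$, and let $\mu_k$ be almost homogeneous on $W_k$. Then*
$$\lambda(A)=\lim_{k\to\mathcal U}\mu_k(A\cap W_k)$$
*is homogeneous on $W$.*

*Proof.* The probability $\lambda$ vanishes on finite sets. It takes any value $t\in[0,1]$, on a union of sets $A_k\subset W_k$ with $\mu_k(A_k)\to t$.

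Let $\lambda(A),\lambda(B)>0$. For $\mathcal U$-almost all $k$, both $A\cap W_k$ and $B\cap W_k$ have positive $\mu_k$-probability. For these $k$, choose $\varphi_k:D_k\to B\cap W_k$ as in Definition 3, with $\varepsilon=1/k$ and ratio $r_k$. Since $r_k\mu_k(D_k)=\mu_k(\varphi_kD_k)$, the ratios tend along $\mathcal U$ to $r=\lambda(B)/\lambda(A)$.

The union $\varphi:D\to B$ of the $\varphi_k$ therefore has ratio $r$ for $\lambda$, and both $A\setminus D$ and $B\setminus\varphi D$ are null. Remove an infinite null set from $D$. The two remainders are now countably infinite and null, so any bijection between them completes $\varphi$ to a similarity. ∎

### 2.2 An almost homogeneous probability

#### 2.2.1 Partial constructions

The underlying set is that of Hausdorff's independent family:
$$W=\{(n,s): n\in\mathbb N,\ s\subset\{0,1\}^n\}.$$
For an index $\beta\in\Lambda=\{0,1\}^{\mathbb N}$, let $\beta|n$ be its initial segment of length $n$, and put
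$$g_\beta(n,s)=\bigl(n,\ s\mathbin\triangle\{\beta|n\}\bigr),\qquad Z_\beta=\{(n,s):\beta|n\notin s\}.$$
The $g_\beta$ are commuting involutions; let $G$ be the group they generate. The map $g_\beta$ exchanges $Z_\beta$ with its complement. For $\gamma\ne\beta$, the map $g_\gamma$ preserves $Z_\beta$ up to a finite set.

Let $\tau$ be a partial function from $\Lambda$ to the positive rationals. Indices outside its domain are called *free*, and $\bar\tau$ is the extension of $\tau$ by the value $1$ at all free indices. Let $C(\tau)$ be the set of probabilities $\mu$ on $2^W$, vanishing on finite sets, such that
$$\mu(g_\beta E)=\tau(\beta)\,\mu(E)\qquad(\beta\in\operatorname{dom}\tau,\ E\subset Z_\beta). \tag{3}$$
This set is compact and convex. When $\tau(\beta)=1$, condition (3) says that $g_\beta$ preserves $\mu$.

**Definition 7.** A *partial construction* is a pair $(\tau,K)$, with $K$ a closed subset of $C(\tau)$, such that:

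- (i) every $\nu\in C(\tau)$ dominated by a member of $K$ belongs to $K$;
- (ii) $K\cap C(\bar\tau)\ne\emptyset$.

A partial construction $(\tau',K')$ *refines* $(\tau,K)$ if $\tau'\supset\tau$ and $K'\subset K$. The refinement is *countable* if $\tau'\setminus\tau$ is countable.

Condition (i) will make the final probability ergodic. Condition (ii) keeps the free indices available for prescribing new ratios.

**Initial construction.** The pair $(\emptyset,C(\emptyset))$ is a partial construction. Indeed, the uniform probability on the $n$-th level of $W$ is $G$-invariant. Its limit along $\mathcal U$ vanishes on finite sets and witnesses (ii).

**Lemma 8 (chains).** *For a chain of partial constructions $(\tau_\alpha,K_\alpha)$ under refinement, the pair $\tau=\bigcup\tau_\alpha$, $K=\bigcap K_\alpha$ is a partial construction.*

*Proof.* The set $K$ is closed and contained in $C(\tau)=\bigcap C(\tau_\alpha)$, and (i) passes to the intersection. Let $L$ be the closed set of probabilities invariant under $g_\beta$ for all $\beta\notin\operatorname{dom}\tau$. Every $K_\alpha$ meets $L$, so $K$ meets $L$ by compactness. Since $K\cap L\subset C(\bar\tau)$, this gives (ii). ∎

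**Lemma 9 (fixing a probability).** *Let $(\tau,K)$ be a partial construction, let $A\subset W$, and put*
$$v=\max\{\mu(A):\mu\in K\cap C(\bar\tau)\}.$$
*There is a countable refinement $(\tau',K')$ such that $\mu(A)=v$ for all $\mu\in K'$.*

*Proof.* For each $k$, the compact set $\{\mu\in K:\mu(A)\ge v+1/k\}$ has no member invariant under all the $g_\beta$ with $\beta$ free. By compactness, there is a finite set $J_k$ of free indices such that it has no member invariant under all $g_\beta$, $\beta\in J_k$.

Extend $\tau$ to $\tau'$ by the value $1$ on $\bigcup_kJ_k$. Then $\overline{\tau'}=\bar\tau$, and $v$ is the maximum of $\mu(A)$ on the whole of $K\cap C(\tau')$. Let $K'$ be the set where this maximum is attained. It is closed and satisfies (ii).

To prove (i), let $\mu\in K'$ and $\nu\in C(\tau')$, with $\nu\le c\mu$ and $c>1$. Then $\nu'=(c\mu-\nu)/(c-1)$ also belongs to $C(\tau')$ and is dominated by $\mu$. Both $\nu$ and $\nu'$ therefore lie in $K$, so $\nu(A),\nu'(A)\le v$. Since $\mu$ is a proper convex combination of them and $\mu(A)=v$, it follows that $\nu(A)=v$. ∎

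**Lemma 10 (recurrence with a prescribed ratio).** *Let $(\tau,K)$ be a partial construction with $|\operatorname{dom}\tau|<\mathfrak c$. Let $A\subset W$, and let $r>0$ be rational. There are a countable refinement $(\tau',K')$ with $r$ in the range of $\tau'$, an element $g\in G$, and a set $D$ with $D\cup gD\subset A$, such that every $\mu\in K'$ gives $A$ the same probability and satisfies*
$$g|_D\text{ has ratio }r,\qquad \mu(D)\ge\frac{\mu(A)^2}{2(1+r)}. \tag{4}$$

*Proof.* After applying Lemma 9, we may assume that $\mu(A)=a$ for all $\mu\in K$. Infinitely many indices are still free. Fix $\mu_0\in K\cap C(\bar\tau)$.

For $n\ge2$ distinct free indices $\beta_i$, the sets $g_{\beta_i}A$ all have probability $a$. The Cauchy–Schwarz inequality gives
$$(na)^2\le\sum_{i,j}\mu_0(g_{\beta_i}A\cap g_{\beta_j}A)\le na+n^2\max_{i\ne j}\mu_0(g_{\beta_i}A\cap g_{\beta_j}A).$$
Taking $n$ large yields distinct free indices $\beta,\gamma$ such that $g=g_\beta g_\gamma$ satisfies $\mu_0(A\cap gA)\ge a^2/2$.

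The map $g$ preserves $\mu_0$ and $A\cap gA$. It exchanges $Z_\beta$ with its complement, up to finite sets. Hence $D=A\cap gA\cap Z_\beta$ satisfies $\mu_0(D)\ge a^2/4$ and $D\cup gD\subset A$.

Extend $\tau$ to $\tau_1$ by $\tau_1(\beta)=r$ and $\tau_1(\gamma)=1$. Define the probability
$$\nu(E)=\frac2{1+r}\bigl(\mu_0(E\cap Z_\beta)+r\,\mu_0(E\setminus Z_\beta)\bigr).$$
It satisfies (3) at $\beta$ with the value $r$. At any other index $\delta$, it satisfies (3) with the value $\bar\tau(\delta)$, because $g_\delta$ preserves $Z_\beta$ up to a finite set. Thus $\nu\in C(\bar\tau_1)\subset C(\tau)$. As $\nu\le2\mu_0$, condition (i) gives $\nu\in K$.

Consequently, $(\tau_1,K\cap C(\tau_1))$ is a partial construction: (i) is inherited, and $\nu$ witnesses (ii). Apply Lemma 9 to it and to the set $D$. The value fixed for $D$ is at least $\nu(D)\ge a^2/(2(1+r))$. Finally, for $\mu\in C(\tau_1)$ and $E\subset D\subset Z_\beta$,
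$$\mu(gE)=\mu(g_\beta E)=r\mu(E). \qquad ∎$$

**Inductive construction.** Enumerate all pairs $(A,r)$ in order type $\mathfrak c$. Apply Lemma 10 to each in turn, and use Lemma 8 at limit ordinals, including $\mathfrak c$. Before step $\alpha<\mathfrak c$, at most $\max(|\alpha|,\aleph_0)<\mathfrak c$ indices have been used, so the recursion can always continue.

Let $(\tau,K)$ be the final partial construction. The set $K$ is nonempty, and its members agree on every subset of $W$. Thus $K=\{\mu\}$, where $\mu\in C(\bar\tau)$.

**Property 11.** *This probability $\mu$ has the following properties.*

*(a) For each $g\in G$, there is a finite partition of $W$ on each piece of which $g$ has a rational ratio.*

*(b) The only member of $C(\tau)$ dominated by $\mu$ is $\mu$.*

*(c) For every $A\subset W$ and rational $r>0$, there are $g\in G$ and $D$ with $D\cup gD\subset A$ which satisfy (4).*

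*(d) The range of $\mu$ is dense in $[0,1]$.*

*Proof.* The map $g_\beta$ has ratio $\bar\tau(\beta)$ on $Z_\beta$ and the inverse ratio on its complement. Composition gives (a). Statement (b) is condition (i), and (c) holds by construction. For (d), note that $\mu(Z_\beta)=1/(1+\tau(\beta))$ for $\beta\in\operatorname{dom}\tau$, and that $\tau$ takes every positive rational value. ∎

#### 2.2.2 From recurrence to homogeneity

The exhaustion argument below needs countable additivity, so it is carried out on the Stone space $\widehat W$ of $2^W$. Write $\widehat A$ for the clopen set corresponding to $A$, and $\hat\mu$ for the Radon probability with $\hat\mu(\widehat A)=\mu(A)$. By regularity and compactness, every Borel set can be approximated in measure by clopen sets.

Each $g\in G$ extends to a homeomorphism of $\widehat W$. If $g|_C$ has ratio $r$, then $\hat\mu(gE)=r\hat\mu(E)$ for all Borel $E\subset\widehat C$, because Radon measures are determined by their values on clopen sets. By Property 11(a), $G$ preserves null sets.

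Say that a Borel set $E$ is *$r$-linked* to a Borel set $F$ if there are $g\in G$ and $C\subset W$ such that $g|_C$ has ratio $r$ and
$$\hat\mu(E\cap\widehat C\cap g^{-1}F)>0 .$$

**Lemma 12.** *Any Borel set $E$ of positive measure is $r$-linked to any Borel set $F$ of positive measure, for every rational $r>0$.*

*Proof. Step 1: $E$ is $r$-linked to itself.* Let $0<\delta<\hat\mu(E)$, and choose $A$ with $\hat\mu(\widehat A\mathbin\triangle E)<\delta$. Take $g$ and $D$ from Property 11(c). Then
$$\hat\mu(\widehat D\setminus E)<\delta,\qquad \hat\mu(\widehat D\setminus g^{-1}E)=r^{-1}\hat\mu(g\widehat D\setminus E)<\delta/r .$$
Therefore
$$\hat\mu(E\cap\widehat D\cap g^{-1}E)\ge\frac{(\hat\mu(E)-\delta)^2}{2(1+r)}-\delta-\frac\delta r ,$$
which is positive when $\delta$ is small enough.

*Step 2: $E$ is $s$-linked to $F$ for some rational $s>0$.* Among countable unions of $G$-translates of $E$, choose one, $E^*$, of maximal measure. For $g\in G$, maximality makes $gE^*\setminus E^*$ null. Since $g^2$ is the identity and $g$ preserves null sets, $gE^*\mathbin\triangle E^*$ is null.

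It follows that the probability
$$A\mapsto\hat\mu(\widehat A\cap E^*)/\hat\mu(E^*)$$
satisfies (3). It is dominated by $\mu$, so it equals $\mu$ by Property 11(b). The corresponding Radon measures are then equal, which gives $\hat\mu(E^*)=1$. Hence $E\cap g^{-1}F$ has positive measure for some $g\in G$. Intersecting with a suitable piece from Property 11(a) proves the claim.

*Step 3.* Let $g,C$ witness Step 2, and put $E_1=E\cap\widehat C\cap g^{-1}F$. By Step 1, $E_1$ is $(r/s)$-linked to itself, with witnesses $h,C'$. Then $gh$ has ratio $r$ on $C''=C'\cap h^{-1}C$. Moreover, $E\cap\widehat{C''}\cap(gh)^{-1}F$ contains $E_1\cap\widehat{C'}\cap h^{-1}E_1$, which has positive measure. ∎

**Property 13.** *The probability $\mu$ is almost homogeneous. Consequently, every countably infinite set carries a homogeneous probability.*

*Proof.* The range is dense by Property 11(d). Let $\mu(A),\mu(B)>0$ and $\varepsilon>0$. Choose a rational $r>0$ with
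$$\mu(B)-\varepsilon<r\mu(A)\le\mu(B).$$
Consider families of triples $(E_i,g_i,C_i)$ such that:

- $g_i\in G$ has ratio $r$ on $C_i\subset W$;
- $E_i\subset\widehat A\cap\widehat C_i$ is compact and of positive measure, and $g_iE_i\subset\widehat B$;
- the $E_i$ are pairwise disjoint, and so are the $g_iE_i$.

Take a maximal family; it is countable. If $\sum\hat\mu(E_i)<\mu(A)$, then also $\sum\hat\mu(g_iE_i)<\mu(B)$. The unused parts of $\widehat A$ and $\widehat B$ are then $r$-linked by Lemma 12, and inner regularity provides a further triple. This contradicts maximality, so $\sum\hat\mu(E_i)=\mu(A)$.

Keep finitely many triples, with total measure $t=\sum\hat\mu(E_i)$ satisfying $\mu(A)-t<\varepsilon$ and $\mu(B)-rt<\varepsilon$. Disjoint compact subsets of a Stone space are separated by clopen sets. There are therefore disjoint sets $U_i\subset A$ and disjoint sets $V_i\subset B$ with $E_i\subset\widehat U_i$ and $g_iE_i\subset\widehat V_i$.

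Define $\varphi=g_i$ on $C_i\cap U_i\cap g_i^{-1}V_i$. This is an injection of ratio $r$ from a subset of $A$ into $B$. Its domain has probability at least $t$, and its image has probability at least $rt$. Thus $\mu$ is almost homogeneous.

The last assertion follows by applying Property 6 to countably many disjoint copies of $\mu$. ∎

### 2.3 Natural density

The integer intervals
$$I_{j,n}=\bigl[\,j\cdot n!,\ (j+1)\cdot n!\,\bigr),\qquad 1\le j\le n,$$
partition $\mathbb N$. For $A\subset\mathbb N$, put
$$d_j(A)=\lim_{n\to\mathcal U}\frac{|A\cap I_{j,n}|}{n!}.$$
If $A$ has natural density $d$, then $d_j(A)=d$ for each fixed $j$. For $J\subset\mathbb N$, let $N_J$ be the union of the $I_{j,n}$ with $j\in J$.

**Lemma 14.** *Let $\lambda$ be homogeneous on an infinite set $J\subset\mathbb N$. Then*
$$\theta(A)=\int_Jd_j(A)\,d\lambda(j)$$
*is an almost homogeneous probability which extends natural density, and $\theta(N_J)=1$.*

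The proof is given in Appendix A.

*Proof of Theorem 2.* Choose disjoint infinite sets $J_k\subset\mathbb N$. Property 13 and Lemma 14 give almost homogeneous extensions of density $\theta_k$, carried by the disjoint sets $N_{J_k}$. Their limit $P$ along $\mathcal U$ extends density, and is homogeneous by Property 6. If $P(x)>0$, a similarity from $\mathbb N$ onto $x$ has ratio $P(x)$, as required. ∎

### 2.4 Main theorem

#### 2.4.1 The natural numbers

*Proof of Theorem 1(a).* Let $P$ be the homogeneous probability just constructed. Well-order the images of $P$ under injections $\mathbb N\to\mathbb N$, putting $P$ first. For infinite $x$, let $P^x$ be the first of them which gives $x$ positive probability, and set
$$Q(y\mid x)=P^x(x\cap y)/P^x(x).$$
For finite nonempty $x$, set $Q(y\mid x)=|x\cap y|/|x|$.

This is a full conditional probability. Indeed, let $z\subset y\subset x$ with $y\ne\emptyset$. The product rule is immediate if $x$ is finite or if $Q(y\mid x)=0$. In the remaining case, $y$ is infinite and $P^y=P^x$, so the rule holds again. Also, $P(x\cap y)=P(x)Q(y\mid x)$ for every nonempty $x$.

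For each infinite $x$, some bijection $u_x:\mathbb N\to x$ carries $P$ to $Q(\cdot\mid x)$. To see this, write $P^x$ as the image of $P$ under an injection $h$. Compose a similarity $\mathbb N\to h^{-1}(x)$ with $h$. This gives an injection into $x$ with the required image probability. Changing it on an infinite $P$-null set makes it a bijection onto $x$.

Now define $f_x$ on $\sim x$ by cases.

- If $x$ and $\sim x$ are infinite, let $f_x=u_x\circ u_{\sim x}^{-1}$. This makes $f$ reversible.
- If $x$ is finite and nonempty, split $\sim x$ into $|x|$ parts of equal probability, and send one part to each point of $x$.
- If $x$ is cofinite, choose any map into $x$.

In the first two cases, $f_x$ carries $Q(\cdot\mid{\sim x})$ to $Q(\cdot\mid x)$. Hence
$$P([x]y)=P(x)Q(y\mid x)+P(\sim x)Q(y\mid x)=Q(y\mid x).$$
In the third case, $P([x]y)=P(y)=Q(y\mid x)$. Multiplying by $P(x)$ gives (1). ∎

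#### 2.4.2 General case

*Proof of Theorem 1(b).* Let $\kappa=|\Omega|$. A *test* is a finite family of disjoint, non-small members $b_i$ of $\mathcal B$, with positive rational weights $q_i$ summing to $1$. There are at most $\kappa$ tests. List them as $(t_\alpha)_{\alpha<\kappa}$, each occurring $\kappa$ times.

Choose pairwise disjoint countable sets $S_\alpha$, where $S_\alpha$ consists of infinitely many points from each set $b_i$ of $t_\alpha$. This can be done by choosing the required points one at a time in order type $\kappa$, since each $b_i$ has cardinality $\kappa$. By Properties 13 and 5, $S_\alpha$ carries a homogeneous probability $\mu_\alpha$ giving $S_\alpha\cap b_i$ the weight $q_i$. Regard $\mu_\alpha$ as a probability on $2^\Omega$.

*The selection function.* Treat each pair $\{x,\sim x\}$ of nonempty sets once. For every $\alpha$ with $0<\mu_\alpha(x)<1$, choose a $\mu_\alpha$-similarity from $S_\alpha\setminus x$ onto $S_\alpha\cap x$, and remove an infinite $\mu_\alpha$-null set from its domain. The union of these maps is a bijection $\varphi$ from a subset of $\sim x$ onto a subset of $x$.

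Each $S_\alpha$ involved keeps infinitely many unmatched points on both sides. The unmatched parts of $\sim x$ and $x$ therefore have cardinalities $|{\sim x}|$ and $|x|$. If these are equal, extend $\varphi$ to a bijection ${\sim x}\to x$; use it for $f_x$, and its inverse for $f_{\sim x}$. Otherwise, extend $\varphi$ and $\varphi^{-1}$ arbitrarily to maps ${\sim x}\to x$ and $x\to{\sim x}$.

The resulting selection function is reversible. Whenever $0<\mu_\alpha(x)<1$, the restriction of $f_x$ to $\sim x$ agrees outside a $\mu_\alpha$-null set with a similarity onto $S_\alpha\cap x$. So (2) holds, and every $\mu_\alpha$ is Bayesian.

*The extension.* Let $\Pi$ be a probability on $\mathcal B$ vanishing on its small members. Fix a finite subalgebra $\mathcal F\subset\mathcal B$, a number $\varepsilon>0$ and a small set $z$. The atoms of $\mathcal F$ with positive $\Pi$-probability are not small. They form a test, with rational weights whose total deviation from $\Pi$ is at most $\varepsilon$.

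This test occurs $\kappa$ times, so one of the corresponding sets $S_\alpha$ misses $z$. The Bayesian probability $\mu_\alpha$ then satisfies
$$\mu_\alpha(z)=0,\qquad|\mu_\alpha(b)-\Pi(b)|\le\varepsilon\quad(b\in\mathcal F).$$
As $\mathcal F,\varepsilon,z$ vary, these closed requirements have the finite intersection property in the set of Bayesian probabilities. That set is compact, since each instance of (1) is a closed condition. A probability meeting all the requirements is the desired extension. ∎

## 3 Application to Deterministic Bayesian Logic

The models of Deterministic Bayesian Logic (DBL), in the version of [4], are the Bayesian algebras. A probability on such an algebra is called *Bayesian* if it satisfies (1). Algebras are assumed to have $\emptyset\ne\Omega$. This section shows that, for finitely many formulas, the algebraic semantics realizes nothing that cannot be realized on all subsets of $\mathbb N$.

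### 3.1 Power sets modulo small sets

The cardinality restriction on **Ind** disappears when small sets are neglected.

**Property 15.** *A reversible selection function on an infinite set $\Omega$ makes the quotient of $2^\Omega$ by the small sets into a Bayesian algebra, after a choice of representatives. Every Bayesian probability vanishing on small sets descends to a Bayesian probability on it.*

*Proof.* Let the bottom and top classes act as the identity. In every other class, choose a representative $x$, with complementary representatives for complementary classes. Then $|x|=|{\sim x}|=|\Omega|$, so $f_x$ is two-to-one. Thus $y\mapsto[x]y$ preserves small sets and induces an endomorphism of the quotient.

**Inf**, **Ind** and (1) are inherited. For **Def**, note that ${\sim[x]y}=[x](x\setminus y)$ is small when $x\setminus y$ is small. ∎

By Stone's theorem, every Boolean algebra is isomorphic to a field of sets. Multiplying the underlying set by a large enough set gives a field as in Theorem 1(b), with no nonempty small member. So, for real-valued probabilities, every Boolean algebra has a Bayesian extension in the sense of [4] which is an entire power set modulo its small sets.

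### 3.2 A universal model

Let $\mathcal E$ be a Bayesian algebra with a Bayesian probability $\Pi$, and let $\mathcal F$ be a finite Boolean subalgebra. Write $\mathcal F'$ for the finite Boolean algebra generated by the elements $[x]y$ with $x,y\in\mathcal F$. It contains $\mathcal F$, since $[\Omega]y=y$.

**Theorem 3 (universality).** *Let $P$ be the probability constructed for Theorem 2. There is a reversible selection function on $\mathbb N$, for which $P$ is Bayesian, with the following property. For all $\mathcal E,\Pi,\mathcal F$ as above, there is an injective Boolean morphism $\iota:\mathcal F'\to2^{\mathbb N}$ such that*
$$P\circ\iota=\Pi\ \text{ on }\mathcal F',\qquad\iota([x]y)=[\iota x]\,\iota y\quad(x,y\in\mathcal F).$$

This selection function need not be the one used in Theorem 1(a).

*Proof.* The relevant data are $\mathcal F\subset\mathcal F'$, the operator $\mathcal F\times\mathcal F\to\mathcal F'$, and the restriction of $\Pi$. Up to isomorphism, there are at most $\mathfrak c$ such data; index them by $\alpha$. Fix an infinite $P$-null set $N$, and $\mathfrak c$ infinite subsets $N_\alpha\subset N$ with pairwise finite intersections.

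*The embeddings.* Consider datum $\alpha$, and let $k$ be the number of atoms of $\mathcal F'$. The case $k=1$ is trivial. Otherwise, split $\mathbb N\setminus N$ into $k$ infinite parts with the probabilities of these atoms, by Property 5. Add disjoint infinite subsets of $N_\alpha$ to the first $k-1$ parts, and the rest of $N$ to the last part. This defines $\iota$, with $P\circ\iota=\Pi$.

For $x\ne\emptyset,\Omega$, one of $\iota x$ and $\sim\iota x$ meets $N$ in an infinite subset of $N_\alpha$, and the other contains $N\setminus N_\alpha$. Different data therefore give different pairs $\{\iota x,\sim\iota x\}$, even modulo finite sets. Their selection maps can be prescribed independently.

*The selection maps.* For $x\in\mathcal F\setminus\{\emptyset,\Omega\}$, let $\mathcal S_x=\mathcal S_{\sim x}$ be the subalgebra generated by the elements $[x]y$ and $[\sim x]y$, with $y\in\mathcal F$. By **Ind** and **Bool**, every $s\in\mathcal S_x$ satisfies $[x]s=[\sim x]s=s$.

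Let $s$ be an atom of $\mathcal S_x$. Since $[x](s\cap x)=s$, the element $s\cap x$ is nonempty, and likewise $s\setminus x$. By (1),
$$\Pi(s\cap x)=\Pi(s)\Pi(x),\qquad\Pi(s\setminus x)=\Pi(s)\Pi(\sim x).$$
Choose a bijection between the infinite sets $\iota(s\setminus x)$ and $\iota(s\cap x)$, taking a similarity when both have positive probability. The union over the atoms $s$ is a bijection ${\sim\iota x}\to\iota x$. Use it for $f_{\iota x}$, and its inverse for $f_{\sim\iota x}$. If $0<\Pi(x)<1$, this bijection has ratio $\Pi(x)/\Pi(\sim x)$, so (2) holds at both antecedents.

By construction, $[\iota x]\,\iota s=\iota s$ for all $s\in\mathcal S_x$. For $s=[x]y$, **Inf** shows that $\iota s$ and $\iota y$ have the same intersection with $\iota x$. Hence
$$[\iota x]\,\iota y=[\iota x]\,\iota s=\iota([x]y).$$
The antecedents $\Omega$ and $\emptyset$ act as the identity in $\mathcal E$, by **Inf** and **Ind**, so they need no treatment.

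For each remaining complementary pair of nonempty subsets of $\mathbb N$, use a similarity and its inverse if both sets have positive probability. Otherwise, use any mutually inverse bijections if both sets are infinite, and any maps if one is finite. ∎

### 3.3 Completeness

Formulas of DBL are built from variables with Boolean connectives and $[\ ]$. A proposition $\lfloor X_1|\cdots|X_n\rfloor$ is *valid* in a Bayesian algebra if every valuation gives some $X_i$ the value $\Omega$.

**Corollary 16.** *The Boolean algebra $2^{\mathbb N}/\mathrm{fin}$ has a Bayesian algebra structure $\mathcal A$, with a Bayesian probability $P$ extending natural density, such that:*

*(a) a proposition is valid in all Bayesian algebras if and only if it is valid in $\mathcal A$;*

*(b) formulas $X_1,\dots,X_n$ receive given probabilities $p_1,\dots,p_n$ in some Bayesian algebra, under some valuation and Bayesian probability, if and only if they do so in $(\mathcal A,P)$ under some valuation.*

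*Proof.* Apply Property 15 to the selection function of Theorem 3, taking the sets $\iota x$ as representatives of their classes. Each $\iota$ remains injective in the quotient, because nonempty elements have infinite images.

Given a valuation in $(\mathcal E,\Pi)$, let $\mathcal F$ be generated by the values of all subformulas of the $X_i$. By induction on formulas, $\iota$ transfers these values, with their probabilities, to a valuation in $\mathcal A$. This proves (b).

It also transfers any counterexample to validity. Indeed, every Bayesian algebra has a two-valued probability, and such a probability is Bayesian by **Inf**. This proves (a). ∎

## 4 Conclusion

Stalnaker's thesis does not require any restriction on which sets of worlds count as propositions. It holds for all subsets of $\mathbb N$, with a finitely additive extension of natural density and a reversible selection function. On $\mathbb R$, one selection function serves extensions of all atomless Borel probabilities. The loss of countable additivity is unavoidable: in any such model with three disjoint sets of positive probability, the space is a countable union of null sets.

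On the logical side, a single model on $\mathbb N$ realizes all the finite probability assignments allowed by the algebraic semantics of DBL.

Two questions remain open. The construction uses a well-ordering of the continuum, and it does not decide whether the map $x\mapsto f_x$ on $2^{\mathbb N}$ can be Borel. Nor does it decide whether logical independence can be made symmetric on $2^{\mathbb N}/\mathrm{fin}$, so that $[x]y=y$ implies $[y]x=x$, while keeping a Bayesian extension of density.

## Appendix A. Proof of Lemma 14

Each $d_j$ is a probability extending natural density, and $d_j(N_J)=1$ for $j\in J$. The same is therefore true of $\theta$. In particular, $\theta$ vanishes on finite sets and has range $[0,1]$.

Let $\theta(A),\theta(B)>0$ and $\varepsilon>0$. Choose $m$ with $1/m<\min\{\varepsilon,\theta(A),\theta(B)\}$. Let $\lambda_m$ be the product of $\lambda$ with the uniform probability on $\{1,\dots,m\}$. Put
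$$S_A=\{(j,i)\in J\times\{1,\dots,m\}: i<m\,d_j(A)\},$$
and define $S_B$ in the same way. Then
$$\lambda_m(S_A)\ge\theta(A)-1/m>0,\qquad\lambda_m(S_B)\ge\theta(B)-1/m>0 .$$
By Property 5(b), there is a $\lambda_m$-similarity $\psi:S_A\to S_B$. Let $r$ be its ratio.

For $s=(j,i)\in S_A$ and $n\ge\max(j,m)$, list $A\cap I_{j,n}$ in increasing order. Let $A_{s,n}$ be the $i$-th consecutive block of $n!/m$ elements of this list, if there are enough elements. Since $i<m\,d_j(A)$, this block exists for $\mathcal U$-almost all $n$. Define the blocks $B_{t,n}$, for $t\in S_B$, likewise.

Whenever both $A_{s,n}$ and $B_{\psi(s),n}$ exist, map the first bijectively onto the second; they have the same size. The blocks on each side are pairwise disjoint, so this defines an injection $\varphi:D\to B$ with $D\subset A$.

For $E\subset D$ and $s\in S_A$, put
$$e(s)=\lim_{n\to\mathcal U}\frac{|E\cap A_{s,n}|}{n!/m}.$$
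For fixed $j$, only finitely many pairs $(j,i)$ occur. Hence
$$d_j(E)=\frac1m\sum_{i:\,(j,i)\in S_A}e(j,i),\qquad d_j(\varphi E)=\frac1m\sum_{i:\,(j,i)\in S_B}e\bigl(\psi^{-1}(j,i)\bigr).$$
Integration gives
$$\theta(\varphi E)=\int_{S_B}e\circ\psi^{-1}\,d\lambda_m=r\int_{S_A}e\,d\lambda_m=r\,\theta(E),$$
so $\varphi$ has ratio $r$.

For $E=D$, the function $e$ is identically $1$. Thus $\theta(D)=\lambda_m(S_A)$ and $\theta(\varphi D)=\lambda_m(S_B)$. Both $\theta(A\setminus D)$ and $\theta(B\setminus\varphi D)$ are therefore at most $1/m<\varepsilon$. ∎
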